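# A Short Proof that Randomized Search Discovers all Most Specific Sentences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many data mining tasks ask for the most specific sentences of a language that satisfy a frequency criterion. Gunopulos, Mannila and Saluja showed that their randomized algorithm finds all such sentences, when the language is finite and has a most general sentence and the criterion is monotone. In this paper we give a direct proof of their theorem, with no auxiliary lemma. It rests on one observation: each round removes all minimal elements from the part of the theory that is not yet covered. Termination and completeness follow together. The same observation bounds the number of iterations of the main loop by the number of sentences in a longest chain of the theory, and this bound can be attained. We apply the argument to maximal frequent sets and to minimal keys.

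## 1 Introduction

A recurring task in data mining is to list the patterns that occur often enough in a database. When every generalization of a frequent pattern is frequent, the list is determined by its most specific members, and these may be far fewer.

The level-wise algorithm [9] reaches the most specific patterns only after visiting all their generalizations. Gunopulos, Mannila and Saluja [5] proposed an algorithm, *All_MSS*, that climbs to them by random greedy steps. It restarts from the minimal sentences unrelated to those already found, and it stops when this yields nothing new. Their main result [5, Theorem 2] is that no most specific sentence is missed.

Their proof is by contradiction. It takes a missed sentence, shows in a lemma that one can descend from it to a restart point, and argues that a climb from that point would have found something new. Termination is left implicit. The closest later work is the analysis of the Dualize and Advance algorithm [3, 4], a variant that extends one restart point per iteration. That analysis also descends from a missed sentence. It identifies the restart points with the negative border of [9], and it counts one iteration for each sentence found. Related alternations of greedy search and dualization appear in [1, 6].

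In this paper we follow instead the set of sentences of the theory that are still uncovered, and observe that each round strips off its whole bottom layer. This single statement replaces the lemma, the descent, the contradiction and the count needed for termination. It also bounds the number of iterations by the height of the theory, a bound that we have not seen stated for this algorithm.

The earlier proofs are already short, so the saving is a modest one. The underlying fact, that a minimal uncovered sentence of the theory is a restart point, is implicit in [5] and is used in [3, 4]. Removing layers of minimal elements is the idea behind the level-wise algorithm and behind Mirsky's decomposition of a partial order into antichains [10]. Our contribution is to apply that fact to a whole layer at once, after which nothing else is needed. None of our proofs relies on a cited result.

Section 2 fixes the model, and Section 3 gives the algorithm and the proof. Sections 4 and 5 treat frequent sets and keys; the main theorem does not depend on them. Section 6 discusses the assumptions.

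## 2 The theory extraction model

We use the setting of [5]. Let $\mathbf r$ be a database, $\mathcal L$ a finite language, and $q$ a frequency criterion. The *theory* is
$$Th=\{\varphi\in\mathcal L \mid q(\mathbf r,\varphi)\text{ holds}\}.$$
The language carries a partial order $\preceq$, where $\theta\preceq\psi$ means that $\psi$ is at least as specific as $\theta$. Its least element is the sentence **true**. The criterion is *monotone*: $\theta\preceq\psi\in Th$ implies $\theta\in Th$. The maximal elements of $Th$ are its *most specific sentences*, and they form the set $MTh$.

We call $\psi$ an *immediate specialization* of $\theta$ if $\theta\prec\psi$ and no sentence lies strictly between them. Two sentences are *related* if they are comparable under $\preceq$. For $S\subseteq\mathcal L$, the *minimal orthogonal elements* with respect to $S$ are the minimal ones among the sentences of $\mathcal L$ related to no member of $S$.

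## 3 A direct proof that the algorithm computes $MTh$

The algorithm of [5] uses the following subroutine.

**Algorithm A_Random_MSS($x$)** Climb from the sentence $x$.

1. Set $\psi:=x$.
2. As long as $\psi$ has an immediate specialization in $Th$, replace $\psi$ by a random one.
3. Return $\psi$.

A run from a sentence outside $Th$ cannot move. It finds no most specific sentence and contributes nothing below.

**Algorithm All_MSS** The parameters $k_1,k_2$ are positive integers.

1. Make $k_1$ runs of *A_Random_MSS*(**true**), and collect in $S$ the most specific sentences found.
2. Repeat as long as the preceding round enlarged $S$:
   - (a) Let $X$ be the set of minimal orthogonal elements with respect to $S$.
   - (b) Make $k_2$ runs of *A_Random_MSS*($x$) for each $x\in X$, and add to $S$ the most specific sentences found.
3. Return $S$.

Here a *round* is Step 1 or one pass through Step 2. Step 1 needs no separate treatment, since for $S=\emptyset$ we have $X=\{\mathbf{true}\}$.

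**Theorem 1** *Let $\mathcal L$ be finite with least element* **true**, *let $q$ be monotone, and let $k_1,k_2\ge1$. Whatever the random choices, All_MSS halts and returns $MTh$.*

**Proof:** A run from $x\in Th$ rises inside the finite set $Th$, so it stops at some $\mu\succeq x$. This $\mu$ is maximal in $Th$: if $\mu\prec\theta\in Th$, then by monotonicity the first step of a longest chain from $\mu$ to $\theta$ is a legal move. Hence $S\subseteq MTh$ throughout.

Consider the uncovered part of the theory,
$$U=\{\psi\in Th \mid \psi\preceq s\text{ for no }s\in S\},$$
and let $x$ be any minimal element of $U$ at the start of a round. Then $x$ is related to no member of $S$, since $x\in U$ and the members of $S$ are maximal in $Th$. Every $\theta\prec x$ lies in $Th\setminus U$, so it is related to a member of $S$. Thus $x\in X$, and a run from $x$ puts some $\mu\succeq x$ into $S$. That is,

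$$\text{each round removes from }U\text{ all its minimal elements.}\tag{$*$}$$

So $S$ grows and $U$ shrinks in every round until $U$ is empty. At that point $MTh\subseteq S$, because a maximal sentence can be covered only by itself. The next round adds nothing, and the algorithm returns $S=MTh$. □

This is Theorem 2 of [5], for the same algorithm and in the same generality. The proof gives the following as well.

**Corollary 2** *Under the assumptions of Theorem 1, if every chain in $Th$ has at most $\ell$ sentences, then Step 2(a) is executed at most $\ell$ times.*

**Proof:** Every longest chain of a nonempty $U$ starts at a minimal element. By $(*)$, each round therefore reduces the length of a longest chain, and $U$ is empty after at most $\ell$ rounds. One more round follows, and the first round does not execute Step 2(a). □

## 4 Finding maximal frequent sets

Let $\mathbf r$ be a nonempty 0/1 relation over the attributes $R$, and let $\sigma\in[0,1]$. A set $Y\subseteq R$ is *$\sigma$-frequent* if at least a fraction $\sigma$ of the rows have a 1 in every attribute of $Y$. The empty set is frequent, and so is every subset of a frequent set.

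**Problem 3** *List the maximal $\sigma$-frequent sets of $\mathbf r$.*

Here $\mathcal L$ consists of the subsets of $R$ ordered by inclusion, and **true** is $\emptyset$. Algorithm *All_MFS* of [5] first discards the infrequent attributes, which changes no frequent set. It then proceeds as *All_MSS*, with two differences.

1. The set $X$ consists of the *minimal transversals* of the complements of the members of $S$. These are the minimal sets that meet $R\setminus s$ for every $s\in S$.
2. A run from $x$ scans the attributes, those of $x$ first and the others in random order. Starting from $\emptyset$, it keeps each attribute whose addition leaves the current set frequent.

**Theorem 4** *Let $d$ be the largest size of a $\sigma$-frequent set, and let $k_1,k_2\ge1$. Every execution of All_MFS returns exactly the maximal $\sigma$-frequent sets, and computes the set of minimal transversals at most $d+1$ times.*

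**Proof:** Every run returns a maximal frequent set, because an attribute rejected during the scan cannot be added to a larger set either. If $x$ is frequent, the result contains $x$.

A set meets all the complements exactly when it is contained in no member of $S$. A minimal element of $U$ has this property and its proper subsets do not, so it belongs to $X$. Hence $(*)$ holds, and the conclusions of Theorem 1 and Corollary 2 follow as before, with $\ell=d+1$. □

It was reported in [5] that few transversal computations were needed in experiments. Theorem 4 guarantees this whenever the frequent sets are small, however many there are. For example, suppose the maximal frequent sets are all the $d$-element subsets of $2d$ attributes. Counting one new set per iteration gives the bound $\binom{2d}{d}$, whereas the theorem gives $d+1$.

The bound cannot be improved as a function of $d$.

**Theorem 5** *For every $d\ge1$ there are a relation and a threshold, with largest frequent set of size $d$, on which All_MSS and All_MFS each compute $X$ exactly $d+1$ times with positive probability. If $k_1=k_2=1$, this happens in every execution.*

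**Proof:** Take $|R|=d+1$ and $\sigma=1/(d+1)$. For each $A\in R$, take one row whose only 0 is in column $A$. The maximal frequent sets are the $d+1$ sets $R\setminus\{A\}$.

Suppose $S=\{R\setminus\{A\}\mid A\in B\}$ with $B\subsetneq R$. Then both algorithms have $X=\{B\}$, and each run from $B$ returns $R\setminus\{A\}$ for some $A\notin B$. With positive probability, and always if $k_1=k_2=1$, the runs within each such round all agree. Then $d+1$ rounds add one set each, and a last round adds none. All rounds but the first compute $X$. □

## 5 Finding minimal keys

Let $\mathbf r$ be a relation over $R$, that is, a set of distinct rows. A set $K\subseteq R$ is a *key* if any two distinct rows differ on some attribute of $K$. As in [5], the complement of a key is called an *anti-key*.

**Problem 6** *List the minimal keys of $\mathbf r$, or equivalently its maximal anti-keys.*

Algorithm *All_MAK* of [5] is the algorithm of Section 4 with "anti-key" in place of "frequent set" and without the preprocessing.

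**Theorem 7** *Let $\kappa$ be the smallest size of a key, and let $k_1,k_2\ge1$. Every execution of All_MAK returns exactly the maximal anti-keys, and computes the set of minimal transversals at most $|R|-\kappa+1$ times.*

**Proof:** The proof of Theorem 4 uses only that the frequent sets include $\emptyset$ and are closed under taking subsets. The anti-keys have both properties, since $R$ is a key and supersets of keys are keys. The largest anti-key has $|R|-\kappa$ attributes. □

## 6 Discussion

The proof of $(*)$ uses monotonicity, and its application uses the existence of minimal elements. Neither can simply be dropped.

- Let $\mathcal L$ be the chain $\mathbf{true}\prec a\prec b$, with $q$ failing only at $a$. The climb stops at **true**, no sentence is unrelated to it, and $b$ is missed.
- Let $\mathcal L$ consist of **true**, a sentence $b$, and an infinite chain $a_1\succ a_2\succ\cdots$ unrelated to $b$, with $q$ holding everywhere. Step 1 finds $b$, there is no minimal orthogonal element, and $a_1$ is missed.

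Our bounds count rounds and do not bound the running time. A single set $X$ may be very large. Minimal transversals can be enumerated in time quasi-polynomial in the input and output [2], and a recent preprint gives a quasi-polynomial lower bound under the Exponential Time Hypothesis [7]. Uno and Satoh [11] reduce the cost of repeated transversal computations by interleaving them with the search. Similar restarts from unexplored points are used to analyze infeasible constraint systems [8].

Finally, the proof makes no use of the distribution of the random choices. It would be interesting to know for which theories moderate values of $k_1$ and $k_2$ bring the expected number of rounds well below the bound of Corollary 2.
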